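# How Much to Drop: Sharp Thresholds for Escaping Local Minima with Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kulkarni, Thakurta and Williams showed that dropping half the nodes of a one-hidden-layer network of width $m$ reduces its error by a multiplicative factor with constant probability. Their result requires the network to have norm at least that of the target, and error of order at least $\sqrt m\,V$, where $V$ is the variance of the dropout perturbation.

We show that the factor $\sqrt m$ is necessary for every constant dropout rate, but that a harmonically distributed random rate replaces it by $m^\epsilon$, for any $\epsilon>0$. We then determine the exact trade-off. For $0\le\beta<\epsilon<1/2$ and error at least $m^\epsilon V$, the best rate removes an $m^{\beta-1}$ fraction of the error with worst-case probability $\frac{\epsilon-\beta}{1-2\beta}+o(1)$. Finally, dropout succeeds with probability $\Omega(1/\log m)$ whenever the error exceeds $V$ by a constant factor, and at error $V$ it can fail for every rate and every mask.

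## 1 Introduction

Dropout [12] perturbs a neural network by deleting a random set of nodes and rescaling the others. The perturbation is not small in parameter space, so it can lower the error at a point where gradient descent has stalled.

Jain et al. [13, Theorem 1] made this precise for a one-hidden-layer network $g$ approximating a target $f$. Let $m$ be the width, $L$ the squared error, and $V$ the sum of the squared norms of the weighted hidden nodes. Their argument shows that if $\|g\|\ge\|f\|$ and $L\ge C\sqrt m\,V$, then dropout at rate $1/2$ multiplies $L$ by at most $1-\Omega(1/\sqrt m)$ with constant probability. In this paper we keep their model and determine what one dropout step can do when $L$ lies between $V$ and $\sqrt m\,V$.

***Escape at smaller error.*** We draw the dropout rate from a harmonic distribution that depends on neither the weights nor the target. If $L\ge m^\epsilon V$, the error then falls by a multiplicative factor with probability $\Omega(\epsilon)$ (Theorem 1). The general form of this result does not need the hypothesis $\|g\|\ge\|f\|$. The main idea is to treat the dropout rate as the time parameter of a random walk.

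***The exact probability of escape.*** If the rate is tuned to the instance, the worst-case probability of any improvement at error $m^\epsilon V$ tends to exactly $\epsilon$, for $0<\epsilon<1/2$. Theorem 4 proves this and gives the corresponding limit for a prescribed decrease. In particular, no threshold $m^{o(1)}V$ allows a constant success probability. The hard instances are strict local minima of polynomial networks with realizable targets.

***The error floor.*** If a logarithmic number of trials is allowed, the threshold falls to $(1+\eta)V$ for any fixed $\eta>0$, and the leading constant $1$ is optimal (Theorem 8). In the polynomial learning application of [13], this lowers the error level from $O(m^{3/2})$ to $O(m)$.

**Paper Organization:** Section 2 analyzes dropout with a harmonic rate. Section 3 finds the optimal success probability and discusses related work. Section 4 treats the error floor. Two probabilistic lemmas are proved in the appendices.

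## 2 Harmonic dropout for neural networks

***Problem Setting.*** Fix an input distribution $\mathcal D$ on $\mathbb R^p$ and a target $f\in L^2(\mathcal D)$. Norms and inner products of functions are those of $L^2(\mathcal D)$. Logarithms are natural, $x^\pm=\max\{\pm x,0\}$, and $H_K=\sum_{n\le K}1/n$.

***Neural network architecture.*** The current network is $g=\sum_{i=1}^m v_i$, where $v_i=\alpha_ig_i$ and $g_i(x)=\phi_i(\langle\theta_i,x\rangle)$ is square integrable. Define
$$L=\|g-f\|^2,\qquad V=\sum_i\|v_i\|^2,\qquad a_i=2\langle v_i,g-f\rangle,\qquad \Gamma=\|a\|_1 .$$
We assume $V>0$. Since $\sum_i a_i=L+\|g\|^2-\|f\|^2$,
$$\|g\|\ge\|f\|\quad\Longrightarrow\quad \Gamma\ge\sum_i a_i\ge L. \tag{1}$$
Our positive results use only the Hilbert space structure. They therefore also cover vector outputs, and dropout in the last hidden layer of a deep network.

***Dropout heuristic.*** At rate $q\in(0,1)$, let $\delta_1,\dots,\delta_m$ be independent Bernoulli$(q)$ variables, where $\delta_i=1$ means that node $i$ is dropped. Put
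$$\hat g=\frac1{1-q}\sum_i(1-\delta_i)v_i,\qquad \hat L=\|\hat g-f\|^2 .$$
The case $q=1/2$ is the perturbation of [13].

Write $\nu=q/(1-q)$ and $D=\hat g-g=\sum_i\xi_iv_i$. Here $\xi_i=-1$ for a dropped node and $\xi_i=\nu$ otherwise, so $\mathbb E\xi_i=0$, $\mathbb E|\xi_i|=2q$ and $\mathbb E\xi_i^2=\nu$. Expanding the square gives
$$L-\hat L=\frac{X_q}{1-q}-\|D\|^2,\qquad X_q=\sum_ia_i(\delta_i-q),\qquad \mathbb E\|D\|^2=\nu V. \tag{2}$$

> **Algorithm 1: Harmonic dropout**
>
> **Input:** a network $g$ and an integer $1\le K\le m$.
>
> 1. With probability $1/2$, set $q=1/2$. Otherwise draw $n\in\{1,\dots,K\}$ with probability $1/(nH_K)$ and set $q=q_n:=n/(2K)$.
> 2. Apply dropout at rate $q$ and output $\hat g$.

**Theorem 1.** *For every network and target with $\Gamma>0$, Algorithm 1 satisfies*
$$\Pr\left[\hat L\le L-\frac{\Gamma}{16\sqrt{mK}}\right]\ \ge\ \frac12\min\left\{\frac1{16},\ \frac1{H_K}\log\frac{\Gamma\sqrt{K/m}}{2^{13}H_KV}\right\}.$$
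*If $\|g\|\ge\|f\|$, the same holds with $L$ in place of $\Gamma$.*

For $K=1$ the rate is always $1/2$, and we recover the guarantee of [13] up to constants. For $K=m$, $\|g\|\ge\|f\|$ and $L\ge m^\epsilon V$, the error is multiplied by at most $1-1/(16m)$ with probability at least $\min\{1/32,\epsilon/2-o(1)\}$. We have not optimized the constants.

Without the norm hypothesis, $\Gamma$ still bounds the progress available by reweighting nodes. Indeed, $\|\sum_ic_iv_i-f\|^2\ge L-\Gamma$ for all $c\in[0,2]^m$.

The proof bounds a weighted sum of success probabilities over all the rates $q_n$. It starts from the following consequence of classical fluctuation theory, proved in Appendix A.

**Lemma 2.** *Let $S_n$ be a random walk with i.i.d. centered steps of finite variance. Let $h,c>0$ and suppose that $\mathbb ES_1^-\ge2h$. Then*
$$\sum_{n\ge1}\frac1n\Pr[S_n>cn+h]\ge\log\frac hc-1 .$$

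We transfer this bound to dropout masks.

**Lemma 3.** *Let $a\in\mathbb R^m\setminus\{0\}$, $1\le K\le m$, $U>0$ and $h=\|a\|_1/(16\sqrt{mK})$. Then*
$$\sum_{n=1}^K\frac1n\Pr[X_{q_n}>Uq_n+h]\ \ge\ \log\frac{\|a\|_1\sqrt{K/m}}{16U}-1-\frac{3H_K\|a\|_2^2}{2U^2}.$$

*Proof.* Let $N_1,\dots,N_m$ be independent Poisson processes of rate one. With $q_n=n/(2K)$ for all $n\ge1$, the sums $S_n=\sum_ia_i(N_i(q_n)-q_n)$ form a centered random walk.

We first check the hypothesis of Lemma 2. Let $R_i$ be $N_i(q_1)$ minus an independent copy, and let $R=\sum_iR_i$. The function $a\mapsto\mathbb E|\sum_i a_iR_i|$ is convex and invariant under permutations and sign changes. Hence
$$2\,\mathbb E|S_1|\ge\mathbb E\Big|\sum_ia_iR_i\Big|\ge\frac{\|a\|_1}m\,\mathbb E|R| .$$
The variable $R$ has variance $w=m/K\ge1$ and fourth moment $3w^2+w\le4w^2$. Hölder's inequality gives
$$\mathbb E|R|\ge(\mathbb ER^2)^{3/2}(\mathbb ER^4)^{-1/2}\ge\sqrt w/2.$$
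Thus $\mathbb ES_1^-=\frac12\mathbb E|S_1|\ge2h$. Lemma 2 with $c=U/K$ now gives
$$\sum_{n\ge1}\frac1n\Pr[S_n>2Uq_n+h]\ge\log\frac{\|a\|_1\sqrt{K/m}}{16U}-1 .$$
By Chebyshev's inequality, the terms with $n>K$ sum to at most
$$\sum_{n>K}\frac{K\|a\|_2^2}{2U^2n^2}\le\frac{\|a\|_2^2}{2U^2}.$$

Now fix $n\le K$ and put $q=q_n$. Since $1-e^{-q}\le q$, we can couple $N_i(q)$ with $\delta_i$, independently over $i$, so that $N_i(q)\ge1$ implies $\delta_i=1$. Then $N_i(q)-\delta_i$ has mean zero and second moment $(q+q^2)-2q+q=q^2$. It follows that
$$\Pr[S_n-X_q>Uq]\le\|a\|_2^2/U^2.$$
Summing these errors with weights $1/n$ and using $H_K+\frac12\le\frac32H_K$ proves the lemma. ∎

*Proof of Theorem 1.* Let $h=\Gamma/(16\sqrt{mK})$, so that $h\le\|a\|_2/16$.

Suppose first that $\|a\|_2\ge64V$. Here we follow [13] and use $q=1/2$. The variable $2X_{1/2}$ is a Rademacher sum with variance $\|a\|_2^2$ and fourth moment at most $3\|a\|_2^4$. By symmetry and the Paley–Zygmund inequality,
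$$\Pr\big[2X_{1/2}\ge\|a\|_2/3\big]\ge\frac12\cdot\frac{(8/9)^2}{3}=\frac{32}{243}>\frac18. \tag{3}$$
Markov's inequality gives $\Pr[\|D\|^2>\|a\|_2/4]\le1/16$. By (2), $L-\hat L\ge\|a\|_2/12\ge h$ with probability at least $1/16$.

Suppose next that $\|a\|_2<64V$, and set $U=128H_KV$. At every rate $q$,
$$\Pr\big[\|D\|^2>Uq/(1-q)\big]\le V/U.$$
Outside this event, $X_q>Uq+h$ implies $L-\hat L>h$. Lemma 3 therefore gives
$$\sum_{n\le K}\frac1n\Pr_{q_n}[L-\hat L>h]\ge\log\frac{\Gamma\sqrt{K/m}}{2^{11}H_KV}-1-\frac38-\frac1{128}\ge\log\frac{\Gamma\sqrt{K/m}}{2^{13}H_KV}.$$
Each branch of Algorithm 1 has probability $1/2$, so the first claim follows. The second follows from (1). ∎

***Note.*** The printed statement of [13, Theorem 1] needs a normalization. Replacing $(\alpha_i,\phi_i)$ by $(t\alpha_i,\phi_i/t)$ leaves the network unchanged, but for large $t$ it sends the printed threshold to zero and makes the contraction factor negative. We compare with the case $\alpha_{\min}=1$, allowing an absolute constant in the threshold. For example, (1), (3) and Markov's inequality give their factor $1-1/(4\sqrt m)$ and their probability $1/8$ when $L\ge2000\sqrt m\,V$. Their threshold uses $\|\alpha\|_2^2\max_i\|g_i\|^2$, which is at least $V$ and equals $V$ in all our hard instances.

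## 3 Optimal probability of escape

The success probability in Theorem 1 decreases with $\epsilon$. In this section we show that this is unavoidable even if the rate is chosen with full knowledge of the instance, and we find the exact constant.

***Problem Setting.*** Define
$$P_m(\kappa,\gamma)=\inf\ \sup_{0<q<1}\ \Pr_q\big[\hat L<(1-\gamma)L\big].$$
The infimum is over all distributions, targets and width-$m$ networks with $\|g\|\ge\|f\|$ and $L\ge\kappa V$. Throughout this section, $\ell=\log m$ and $m$ is large.

**Theorem 4 (Sharp escape probability).** *For fixed $0\le\beta<\epsilon<1/2$,*
$$\lim_{m\to\infty}P_m(m^\epsilon,m^{\beta-1})=\frac{\epsilon-\beta}{1-2\beta},\qquad\qquad\lim_{m\to\infty}P_m(m^\epsilon,0)=\epsilon .$$
*The limits are unchanged if the infimum is restricted to strict local minima of networks with polynomial links and realizable targets.*

We prove the lower bounds here and the upper bounds in Section 3.1.

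*Proof of the lower bounds.* Since $P_m(\kappa,0)\ge P_m(\kappa,1/m)$, it suffices to treat the first limit. Rescale $f$ and $g$ so that $\sum_ia_i=m^\epsilon$. By (1), $L\le m^\epsilon$ and $V\le1$. It is enough to obtain
$$L-\hat L>d:=m^{\epsilon+\beta-1}.$$
Note that $d<1$. For $q\in[1/3,2/3]$, (2) and Markov's inequality give
$$\Pr_q[L-\hat L>d]\ge\Pr[X_q>\ell]-\frac2{\ell-1}. \tag{4}$$
Put $B=\{i:|a_i|>2\ell\}$ and $b=\sum_{i\in B}a_i$. Let $a'$ be $a$ with the coordinates in $B$ set to zero, and let $X'_q=\sum_ia_i'(\delta_i-q)$.

*Case 1: $|B|\ge\ell^2$ or $\|a'\|_2\ge\ell^2$.* Take $q=1/2$. If $|B|\ge\ell^2$, Erdős's Littlewood–Offord bound [8] shows that the sum over $B$ lies in any given interval of length $2\ell$ with probability at most
$$2^{-|B|}\binom{|B|}{\lfloor|B|/2\rfloor}\le1/\ell.$$
If $\|a'\|_2\ge\ell^2$, the Berry–Esseen theorem puts $X'_{1/2}$ within Kolmogorov distance $O(\|a'\|_\infty/\|a'\|_2)=O(1/\ell)$ of a Gaussian with standard deviation at least $\ell^2/2$. So $X'_{1/2}$ lies in any such interval with probability $O(1/\ell)$.

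In either situation, independence gives $\Pr[|X_{1/2}|\le\ell]=O(1/\ell)$. By symmetry and (4), the success probability is at least $1/2-O(1/\ell)$.

*Case 2: Case 1 fails and $|b|\ge\ell^6$.* Take $q=\frac12-\operatorname{sgn}(b)\ell^{-3}$. Then
$$X_q=\sum_{i\in B}a_i\big(\delta_i-\tfrac12\big)+|b|\ell^{-3}+X'_q .$$
By coupling with fair bits, the first sum is nonnegative with probability at least $1/2-|B|\ell^{-3}\ge1/2-1/\ell$. The second term is at least $\ell^3$. Chebyshev's inequality gives $\Pr[X'_q<-\ell^3/2]\le\ell^{-2}$. So (4) again gives success probability at least $1/2-O(1/\ell)$.

*Case 3: Case 1 fails and $|b|<\ell^6$.* Now $\|a'\|_1\ge m^\epsilon/2$. Apply Lemma 3 to $a'$ with $K=\lfloor m^{1-2\beta}/1024\rfloor$ and $U=2\ell^6$. The resulting $h$ is at least $d$, so
$$\sum_{n\le K}\frac1n\Pr[X'_{q_n}>2\ell^6q_n+d]\ge(\epsilon-\beta)\ell-O(\log\ell).$$
At rate $q$, except with probability at most $\min\{1,q\ell^2\}+\ell^{-6}$, no node of $B$ is dropped and $\|D\|^2\le\ell^6q/(1-q)$. In that event $X_q=X_q'-qb$, so $X'_q>2\ell^6q+d$ implies $L-\hat L>d$. The exceptional events cost
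$$\sum_{n\le K}\frac1n\big(\min\{1,q_n\ell^2\}+\ell^{-6}\big)=O(\log\ell).$$
Since $H_K=(1-2\beta)\ell+O(1)$, some rate $q_n$ succeeds with probability at least
$$\frac{\epsilon-\beta}{1-2\beta}-O\Big(\frac{\log\ell}\ell\Big).$$
As $\frac{\epsilon-\beta}{1-2\beta}<\frac12$, this bound holds in all three cases. ∎

### 3.1 Local minima that are hard for dropout

We first observe that essentially any configuration of vectors occurs at a strict local minimum.

**Lemma 5.** *Let $v_1,\dots,v_m\neq0$ and $v_1^*,\dots,v_m^*$ be vectors in a Euclidean space, with $g=\sum_iv_i$ different from $f=\sum_iv_i^*$. Up to isometry, these are the weighted nodes of one network with polynomial links, at two parameter values $\theta$ and $\theta^*$. Moreover, $\|g_i\|=1$ for all $i$, and $\theta$ is a strict local minimum of the error with the output weights fixed, as in [13].*

*Proof.* Identify the space with $L^2(\mathcal D)$, where $\mathcal D$ is uniform on $\{1,\dots,n\}\subset\mathbb R$. Set $\alpha_i=\|v_i\|$, $\theta_i=1$ and $\theta_i^*=-1$. By Hermite interpolation, choose polynomials such that, for $x=1,\dots,n$,
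$$\alpha_i\phi_i(x)=v_i(x),\quad\alpha_i\phi_i(-x)=v^*_i(x),\quad\phi_i'(x)=0,\quad\alpha_i\phi_i''(x)=g(x)-f(x).$$
At $\theta$, the error has gradient zero and Hessian $2\,\mathbb E[x^2(g(x)-f(x))^2]\,I\succ0$. ∎

The next lemma produces an instance with prescribed coefficients $a_i$ on which only small rates can succeed.

**Lemma 6.** *Let $a\in(0,\infty)^m$ and $W\ge\|a\|_2$. There is an instance as in Lemma 5 with coefficients $a$ such that $\|g\|=\|f\|$, $L=\sum_ia_i$ and $V\le3W$. Along any sequence of these instances with $m\to\infty$, $W/\|a\|_2\to\infty$ and $\liminf q>0$, we have $\Pr_q[\hat L<L]\to0$.*

*Proof.* Let $A=\sum_ia_i$, take orthonormal vectors $u_0,\dots,u_{m+1}$, and put
$$v_i=\frac{a_i}{2\sqrt A}u_0+\sqrt{\frac Wm}\,(u_i+u_{m+1}).$$
Obtain $v_i^*$ by reversing the sign of the first term. Then $\|g\|=\|f\|$, $g-f=\sqrt A\,u_0$ and $2\langle v_i,g-f\rangle=a_i$. Also,
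$$V=2W+\frac{\|a\|_2^2}{4A}\le3W,\qquad \|D\|^2\ge\frac Wm\Big(\sum_i\xi_i^2+\Big(\sum_i\xi_i\Big)^2\Big).$$
An improvement requires $-\sum_ia_i\xi_i>\|D\|^2$. Passing to a subsequence, we may assume that $(1-q)m$ either tends to infinity or stays bounded.

In the first case, at least $(1-q)m/2$ nodes survive with probability tending to one, and then $\|D\|^2\ge Wq\nu/2$. The centered sum $\sum_ia_i\xi_i$ has standard deviation $\sqrt\nu\|a\|_2=o(Wq\nu)$. So the probability of improvement tends to zero.

In the second case, $\nu=\Omega(m)$. Either some node survives and has $\xi_i=\nu$, or $\sum_i\xi_i=-m$. Thus $\|D\|^2=\Omega(mW)$ for every mask, whereas $-\sum_ia_i\xi_i\le A\le\sqrt m\|a\|_2=o(mW)$. ∎

***Constant rates need the factor $\sqrt m$.*** For any $\kappa=o(\sqrt m)$, take $a_i=1$ and $W=m/(3\kappa)$ in Lemma 6. Then $L\ge\kappa V$, yet every constant rate has success probability tending to zero. Varying the rate is therefore necessary for any improvement in the order of the threshold of [13].

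For small rates we choose coefficients that make $X_q$ strongly skewed. The following limit statement is proved in Appendix B.

**Lemma 7.** *Let $q=q(m)\to0$ with $\liminf qm>0$, and let $\omega_m\to\omega\in(1/2,1]$. Suppose that the coefficients $c_i=c_{m,i}$ satisfy $0<c_i\le(iq)^{-\omega_m}$, and that $c_i(iq)^\omega\to1$ uniformly over those $i\le m$ for which $iq$ lies in any fixed compact subset of $(0,\infty)$. Put $Z_m=\sum_{i\le m}c_i(\delta_i-q)$.*

1. *If $\omega<1$ and $qm\to\infty$, then $Z_m$ converges in law to a continuous variable $Z$ with $\Pr[Z>0]=1-\omega$.*
2. *If $\omega=1$, then $\Pr[Z_m>0]\to0$.*

*In addition, if $c_i=(iq)^{-\omega}$ with $\omega\in(1/2,1)$ fixed, then $\mathbb E|Z_m|$ is bounded uniformly over all $m$ and $q\in(0,1)$.*

*Proof of the upper bounds in Theorem 4.* We use instances from Lemma 6 with $W/\|a\|_2\to\infty$, and bound the success probability along an arbitrary sequence of rates. We pass to subsequences freely. By Lemma 6, we may assume that $q\to0$. By (2), success requires $X_q>(1-q)\gamma L$.

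*The case $\gamma=m^{\beta-1}$ with $\beta>0$.* Fix $\rho$ with $\frac{\epsilon-\beta}{1-2\beta}<\rho<\frac12$. Put
$$t=m^{2\beta-1},\qquad a_i=m^{-\beta}+\ell\,(it)^{\rho-1},\qquad W=\ell^2t^{\rho-1}.$$
Since $\rho<1/2$, we have $\|a\|_2\le t^{-1/2}+O(\ell t^{\rho-1})=o(W)$. Also $L\ge m^{1-\beta}$, so $\gamma L\ge1$ and
$$L/V\ge m^{\beta+\rho(1-2\beta)}/(3\ell^2)\ge m^\epsilon .$$
Write $X_q=F+sZ_m$, where
$$F=m^{-\beta}\sum_i(\delta_i-q),\qquad s=\ell(q/t)^{1-\rho},\qquad c_i=(iq)^{\rho-1}.$$
Then $\mathbb EF^2\le q/t=(s/\ell)^{1/(1-\rho)}$.

If $s\to0$, the last part of Lemma 7 shows that $X_q\to0$ in probability. Success requires $X_q>1-q$, so its probability tends to zero.

If $s$ is bounded away from zero, then $F/s\to0$ in probability, because $1/(1-\rho)<2$. Moreover, $qm=m^{2\beta}(s/\ell)^{1/(1-\rho)}\to\infty$. Lemma 7 gives $\Pr[X_q>0]\to\rho$.

Letting $\rho$ decrease to $\frac{\epsilon-\beta}{1-2\beta}$ completes this case.

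*The case $\gamma=0$, which also bounds the case $\beta=0$.* Here rates of order $1/m$ must be controlled too, so we let the exponent of the power law change slowly. Fix $\rho\in(\epsilon,1/2)$ and a positive integer $N$ with $\rho N/(N+1)>\epsilon$. For $z\ge0$, put
$$\Psi(z)=(\rho-1)z-\frac{\rho\,z^{N+1}}{(N+1)\ell^N},\qquad a_i=e^{\Psi(\log i)},\qquad W=\ell .$$
Then $a_i\le i^{\rho-1}$, so $\|a\|_2=O(1)$. Also $L\ge ma_m=m^{\rho N/(N+1)}\ge m^\epsilon V$.

If $qm\to0$, then with probability tending to one no node is dropped and $X_q<0$. Otherwise we may assume $\liminf qm>0$, so that $z_0=\log(1/q)\le\ell+O(1)$. Set
$$c_i=a_ie^{-\Psi(z_0)},\qquad\omega_m=-\Psi'(z_0)=1-\rho+\rho(z_0/\ell)^N.$$
We may assume that $\omega_m\to\omega\in[1-\rho,1]$.

Concavity of $\Psi$ gives $c_i\le(iq)^{-\omega_m}$. The bound $|\Psi''|=O(1/\ell)$ on $[0,2\ell]$ gives the local uniform convergence required by Lemma 7. If $\omega<1$, then $\lim z_0/\ell<1$, so $qm\to\infty$. Hence Lemma 7 applies for every possible $\omega$ and gives
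$$\Pr[X_q>0]\to1-\omega\le\rho.$$
Letting $\rho$ decrease to $\epsilon$ completes the proof. ∎

### 3.2 Comparison to related work

The closest result is [13, Theorem 1]. From it we take the model, the expansion (2), and the use of anti-concentration at rate $1/2$. It was motivated by the analysis of complex weight perturbations in [1]. We know of no later improvement of its threshold. Later optimization results for dropout concern different questions, such as the landscape of the averaged objective for linear networks [17] and convergence in the kernel regime [16]. Greedy pruning [18] selects nodes by inspecting the loss, whereas the masks here are i.i.d. given the rate.

For a prescribed rate, recent work proves the sharp inequality $\Pr[X_q\ge0]\ge q$. It holds for positive weights when $q\le1/3$ [2] and for real weights when $q\le3/10$ [3]. This bound vanishes as $q\to0$ and provides no margin to pay for $\|D\|^2$. Lemma 3 obtains a margin, and a probability that does not vanish, by averaging over rates.

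Random rates with heavy-tailed distributions are an established idea in evolutionary search [7], as are harmonic step sizes [6]. Algorithm 1 is in the same spirit. The sum in Lemma 2 is a harmonic renewal measure in the sense of [11], and the tools behind Lemmas 2 and 7 are classical. Our contribution is the reduction from dropout to these objects and the matching bounds that result.

## 4 The error floor of dropout

If $\|g\|\ge\|f\|$ and $L>V$, then $\sum_i(a_i-\|v_i\|^2)>0$, so deleting some single node lowers the error. In this section we show that dropout finds an improvement in $O(\log m)$ expected trials whenever $L$ exceeds $V$ by a constant factor.

**Theorem 8 (Exact error floor).** *Let $\eta\in(0,1)$ and $T\ge25/\eta$. Suppose that $\|g\|\ge\|f\|$ and $V\le(1-\eta)L$. Draw $q$ with density proportional to $1/q$ on $[q_*,1/2]$, where $q_*=\eta^2/(64Tm)$. Then*
$$\Pr\big[\hat L\le(1-Tq)L\big]\ge\frac{\eta^2}{128\,T\log(32Tm/\eta^2)},$$
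*and on this event $\hat L\le\big(1-\frac{\eta^2}{64m}\big)L$.*

*Conversely, for every $m$ there is a strict local minimum with a realizable target, $\|g\|=\|f\|$ and $L=V$, at which no mask at any rate lowers the error.*

*Proof.* Let $A^+=\sum_ia_i^+$. By (1), $A^+\ge\max\{L,\Gamma/2\}$. Call $j$ *good* if $a_j>0$ and $\|v_j\|^2\le(1-\eta/2)a_j$. The remaining positive $a_j$ sum to at most
$$\frac V{1-\eta/2}\le(1-\eta/2)A^+.$$
Hence $\sum_{j\text{ good}}a_j\ge\eta\Gamma/4$.

Fix $q\le1/2$ and let $J_q=\{j\text{ good}:\eta a_j\ge8Tq\Gamma\}$. Then $q|J_q|\le\eta/(8T)\le1/200$. Condition on a given $j\in J_q$ being dropped, and put $D'=\sum_{i\ne j}\xi_iv_i$. We have
$$\|D\|^2\le(1+\eta/4)\|v_j\|^2+(1+4/\eta)\|D'\|^2\le(1-\eta/4)a_j+\frac5\eta\|D'\|^2 .$$
Therefore $L-\hat L\ge2Tq\Gamma-R$, where
$$R=\sum_{i\ne j}|a_i\xi_i|+\frac5\eta\|D'\|^2,\qquad\mathbb ER\le2q\Gamma+\frac{10qV}\eta\le\frac{12q\Gamma}\eta .$$
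With conditional probability at least $1-\frac{12}{25}-\frac1{200}>\frac12$, we have $R\le Tq\Gamma$ and no other node of $J_q$ is dropped. The resulting events are disjoint for different $j$, and each implies $L-\hat L\ge TqL$. So the success probability at rate $q$ is at least $q|J_q|/2$. Finally,
$$\int_{q_*}^{1/2}\frac{q|J_q|}2\,\frac{dq}q\ge\frac12\sum_{j\text{ good}}\Big(\frac{\eta a_j}{8T\Gamma}-q_*\Big)\ge\frac12\Big(\frac{\eta^2}{32T}-mq_*\Big)=\frac{\eta^2}{128T}.$$
Dividing by $\log(1/(2q_*))$ gives the probability bound. The stated contraction follows from $q\ge q_*$.

For the converse, take orthonormal $u_1,\dots,u_{2m}$. Apply Lemma 5 to $v_i=u_i$ and $v_i^*=\frac12u_i+\frac{\sqrt3}2u_{m+i}$. Then $\|g\|^2=\|f\|^2=L=V=m$. Dropout multiplies node $i$ by some $c_i\in\{0\}\cup[1,\infty)$, so
$$\hat L=\sum_i(c_i-\tfrac12)^2+\tfrac34m\ge m. \qquad ∎$$

### 4.1 Application: Repeated dropout and learning polynomials

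Iterating a one-step bound needs care, because rescaling the surviving nodes can increase $V$. The parameter $T$ controls this growth.

**Corollary 9.** *Let $V_0$ be the initial value of $V$, let $\eta\in(0,1)$, and put $T=25\log(4m)/\eta$. Repeatedly draw $\hat g$ as in Theorem 8, and replace $g$ by $\hat g$ whenever $\hat L\le(1-Tq)L$. Stop when $\|g\|<\|f\|$ or $L\le V_0/(1-\eta)^2$. The expected number of trials is $O(m\eta^{-3}\log^2(4m/\eta))$.*

*Proof.* Regard deleted nodes as nodes with $v_i=0$. Unless the procedure stops at once, the initial error is at most $4\|g\|^2\le4mV_0$. While it runs, $L>V_0$. Each accepted step multiplies $L$ by at most $e^{-Tq}$, so the rates accepted so far sum to at most $\log(4m)/T=\eta/25$. Consequently
$$V\le V_0(1-\eta/25)^{-2}\le V_0/(1-\eta)\le(1-\eta)L.$$
Theorem 8 thus applies to every trial, and an acceptance takes $O(\eta^{-3}\log^2(4m/\eta))$ trials in expectation.

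A trial that drops no nonzero node has $\hat g=(1+\nu)g$, and by (1) it increases the error. Hence there are at most $m$ acceptances. ∎

In their comparison with [1] on learning polynomials, Jain et al. take $\alpha_i=\Theta(1)$ and $\|g_i\|=\Theta(1)$, and obtain the error level $O(m^{3/2})$. In that setting $V_0=\Theta(m)$. Corollary 9 therefore gives $O(m)$, subject to the same norm condition, and Theorem 8 shows that this order is optimal. With weights $\alpha_i=1/m$, the improvement is from $O(1/\sqrt m)$ to $O(1/m)$.

As in [13], these results concern the error of the dropped-out network and do not assert convergence to a global minimum. Some condition on $a$ is unavoidable. If $a=0$, as at a stationary point with trained output weights, then (2) shows that no mask lowers the error.

## References

[1] A. Andoni, R. Panigrahy, G. Valiant and L. Zhang. Learning polynomials with neural networks. *ICML*, 2014.

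[2] A sharp bound for weighted Bernoulli sums at their means. arXiv:2612.17934.

[3] The sharp uniform constant in the Manickam–Miklós–Singhi problem. arXiv:2612.40513.

[4] G. Baxter. An operator identity. *Pacific J. Math.* 8, 1958.

[5] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[6] B. Doerr, C. Doerr and T. Kötzing. The right mutation strength for multi-valued decision variables. arXiv:1604.03277.

[7] B. Doerr, H. P. Le, R. Makhmara and T. D. Nguyen. Fast genetic algorithms. arXiv:1703.03334.

[8] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[10] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 1956.

[11] P. Greenwood, E. Omey and J. L. Teugels. Harmonic renewal measures. *Z. Wahrsch. Verw. Gebiete* 59, 1982.

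[12] G. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580.

[13] P. Jain, V. Kulkarni, A. Thakurta and O. Williams. To drop or not to drop: Robustness, consistency and differential privacy properties of dropout. arXiv:1503.02031.

[14] J. Kiefer and J. Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. *Ann. Math. Statist.* 27, 1956.

[15] D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48, 1952.

[16] P. Mianjy and R. Arora. On convergence and generalization of dropout training. *NeurIPS*, 2020.

[17] P. Mianjy, R. Arora and R. Vidal. On the implicit bias of dropout. *ICML*, 2018.

[18] M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans and Q. Liu. Good subnetworks provably exist: Pruning via greedy forward selection. *ICML*, 2020.

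## A Proof of Lemma 2 (Harmonic bound for random walks)

Let $Y_n=S_n-cn$, with $Y_0=0$, and let $M=\sup_{n\ge0}Y_n$. Let $G$ be the law of the first strictly positive value of $Y$. The drift is negative, so $G$ has total mass $r<1$. We use two classical facts.

* A random walk with negative drift and finite step variance has $\mathbb EM<\infty$ [14].
* The Spitzer–Baxter identity ([10], [4]; see [9, Section XVIII.3]) states that, for every Borel set $I\subset(0,\infty)$,
$$\sum_{n\ge1}\frac1n\Pr[Y_n\in I]=\sum_{k\ge1}\frac1kG^{*k}(I). \tag{5}$$

Let $S'$ be a copy of $S_1$ independent of $M$. Conditioning on the first step gives Lindley's equation [15]: $M$ has the law of $(M+S'-c)^+$. Taking expectations yields $c=\mathbb E(M+S'-c)^-$. On the event $M\le h$, we have $(M+S'-c)^-\ge(S')^--h$. Therefore
$$c\ge\Pr[M\le h]\,(\mathbb ES_1^--h)\ge h\Pr[M\le h]. \tag{6}$$

If $r=0$, then (6) gives $h\le c$ and the lemma is trivial. Otherwise, let $\tau$ be the number of independent samples from $G/r$ needed for their sum to exceed $h$. Then $G^{*k}((h,\infty))=r^k\Pr[\tau\le k]$.

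By the strong Markov property, $M$ is distributed as the sum of an independent number $J$ of such samples, where $\Pr[J\ge k]=r^k$. Thus $\Pr[M>h]=\mathbb Er^\tau$.

Define the convex function
$$\varphi(y)=\sum_{l\ge2}\frac{y^l}l=-\log(1-y)-y,\qquad 0\le y<1.$$
For an integer $j\ge1$, grouping terms into the blocks $(l-1)j\le k<lj$ shows that $\sum_{k\ge j}r^k/k\ge\varphi(r^j)$. By (5), Jensen's inequality and (6),
$$\sum_{n\ge1}\frac1n\Pr[Y_n>h]=\mathbb E\sum_{k\ge\tau}\frac{r^k}k\ge\varphi(\Pr[M>h])\ge-\log\Pr[M\le h]-1\ge\log\frac hc-1. \qquad ∎$$

## B Proof of Lemma 7 (Stable limits of dropout sums)

For $y>0$, comparison of sums with integrals gives
$$\mathbb E\Big|\sum_{iq\le y}c_i(\delta_i-q)\Big|\le\frac{2y^{1-\omega_m}}{1-\omega_m}\qquad(\omega_m<1), \tag{7}$$
$$\operatorname{Var}\sum_{iq>y}c_i(\delta_i-q)\le qy^{-2\omega_m}+\frac{y^{1-2\omega_m}}{2\omega_m-1}\qquad(\omega_m>1/2). \tag{8}$$
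These bounds use only $0<c_i\le(iq)^{-\omega_m}$. Taking $y=1$ proves the last assertion of the lemma.

*Part 1.* The point set $\{iq:\delta_i=1\}$ converges on bounded intervals to a Poisson process $\Pi$ of rate one. For fixed $0<y<y'$, the terms of $Z_m$ with $y<iq\le y'$ therefore converge in law to $\int_y^{y'}x^{-\omega}(\Pi(dx)-dx)$. By (7) and (8), the other terms are negligible as $y\to0$ and $y'\to\infty$. Hence $Z_m$ converges in law to
$$Z=\int_0^\infty x^{-\omega}\,(\Pi(dx)-dx).$$
This variable is centered and infinitely divisible. Its Lévy measure is supported on $(0,\infty)$ and gives mass $z^{-1/\omega}$ to $(z,\infty)$. So $Z$ is strictly stable of index $1/\omega\in(1,2)$, with no negative jumps.

A strictly stable law of index $\lambda\in(1,2)$ with no negative jumps is continuous and gives mass $1-1/\lambda$ to $(0,\infty)$ [5, Chapter VIII]. Thus $\Pr[Z>0]=1-\omega$.

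*Part 2.* Fix $0<y<\liminf qm$. With probability at least $1-y$, no node with $iq\le y$ is dropped. These nodes then contribute $-q\sum_{iq\le y}c_i$ to $Z_m$. This contribution tends to $-\infty$, since for every $y'\in(0,y)$,
$$\liminf_{m\to\infty}\ q\sum_{iq\le y}c_i\ge\int_{y'}^y\frac{dx}x .$$
The remaining sum is centered and has bounded variance by (8). Hence $\limsup\Pr[Z_m>0]\le y$, and letting $y\to0$ finishes the proof. ∎
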